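# One Sample per Input Suffices: The Permuted Scheme for Channel Simulation Is Optimal up to a Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The permuted scheme of Rowan, Phan and Khisti simulates a channel with $N$ inputs by drawing one sample per input, shuffling the samples, and selecting one according to the posterior of the shuffle. Its rate exceeds the mutual information $I$ by a penalty whose worst-case size has been unknown. We ask how the scheme compares with the best of all simulation schemes, which may use infinitely many samples. We prove that for every channel and every input distribution, its expected message length is within 15 bits of the optimum, provided the selected index is Huffman coded given the shared randomness. The guarantee and the exactness of the simulation both survive when permanents are only approximated, in polynomial time. The penalty itself is unbounded, and we determine its worst case to be $\log(I+1)+O(1)$. Thus a large penalty occurs only on channels where every one-shot scheme pays it. The main ingredient is a dimension-free inequality for planted matchings: on a singular channel, the rejected samples reveal fewer than 9 additional bits about the input.

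## 1 Introduction

A channel simulation scheme lets a sender who holds $X$ cause a receiver to output $Y\sim P_{Y|X}(\cdot\mid X)$. The two parties share randomness $W$ independent of $X$, and the sender transmits a message $M$ from a prefix code that may depend on $W$. Write $\ell^*$ for the infimum of the expected length $\mathbb E[\ell(M)]$ over all exact schemes. The Poisson functional representation (PFR) and rejection sampling come within a constant of $\ell^*$ (Hill et al., 2026; Li, 2026), but both may inspect arbitrarily many shared samples.

For $X\in[N]$, Rowan et al. (2026) introduced the *permuted scheme*, which selects from a shuffled pool $\bar U^N$ containing one sample from each conditional distribution. No smaller pool works for every channel, since the conditional distributions may have disjoint supports. The scheme needs no proposal distribution, density ratio bound or normalizing constants. Its cost, however, is governed by $I(X;Y\mid\bar U^N)$ rather than $I(X;Y)$. The receiver sees the rejected samples, and can learn about $X$ by noticing whose sample is missing from them. Rowan et al. show that their scheme cannot avoid this penalty, and observe that it is absent from the bound for PFR.

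This leaves a natural question: **can the permuted scheme be much worse than the best scheme?** A comparison with $I(X;Y)$ does not settle it, because $\ell^*-I(X;Y)$ is itself unbounded. We show that the answer is no. Our contributions are:

1. We prove that the permuted scheme, with a Huffman code for the index, has $\mathbb E[\ell(M)]\le\ell^*+15$ for every alphabet size, channel and input distribution. We also give an exact variant with the same guarantee that does not compute permanents exactly.
2. We prove that on singular channels the penalty is below 9 bits for every input distribution. The first result reduces to this inequality.
3. We determine the worst-case penalty up to an additive constant. It is between $1$ and $\log e$ for uniform inputs, and is $\log(I(X;Y)+1)+O(1)$ in general. No fixed number of samples per input makes it bounded.

Logarithms written $\log$ are binary, and information is in bits unless stated otherwise. We write $[N]=\{1,\dots,N\}$ with $N\ge2$, and $\eta(u)=-u\log u$. The input distribution is $\mu$. The *modes* $P_x=P_{Y|X}(\cdot\mid x)$ have densities $p_x$ with respect to a $\sigma$-finite measure $\nu$ on a standard Borel space.

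## 2 Background and Related Work

**One-Shot Channel Simulation.** Harsha et al. (2010) and Li and El Gamal (2018) showed that $\ell^*$ exceeds $I(X;Y)$ by at most a logarithmic term. A sharper benchmark is the *functional information*

$$I_F=\int\!\!\int_0^\infty\eta\big(\mu\{x:p_x(y)\ge v\}\big)\,dv\,\nu(dy).$$

We use two known facts about it:

$$I_F\le\ell^*,\qquad I_F\le I(X;Y)+\log(I(X;Y)+1)+1.\tag{1}$$

The first is due to Flamich et al. (2025), extending Li and El Gamal (2018). The second follows from Goc and Flamich (2024). Hill et al. (2026) state both, and prove that rejection sampling achieves $H(Y\mid W)\le I_F+\log e$. Li (2026) and Flamich et al. (2026) prove corresponding results for PFR. Their constants are smaller than ours, but they use unbounded sequences of proposals.

**Simulation from a Finite Pool.** Importance resampling uses a fixed number of proposals and is approximate; see Rowan and Khisti (2026) for a recent treatment. The closest work to ours is Rowan et al. (2026). They bound the cost of their exact scheme in terms of $I(X;Y\mid\bar U^N)$. For $N=2$ they also show that the penalty vanishes as the number of samples per mode grows, and they leave larger $N$ open. We know of no earlier comparison of their scheme with $\ell^*$.

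**Permutation Mixtures and Permanents.** Han and Niles-Weed (2024) bound the distance between shuffled samples that differ in one component. Their constants depend on the $\chi^2$ diameter and capacity of the channel, which are unbounded in our setting. Fan et al. (2026) study posterior marginals of geometric planted matchings. Our interpolation over random subsets is modeled on the random ordering in Radhakrishnan's (1997) proof of Brégman's theorem. We pair it with a lower bound on an expected log-permanent, and a bound of that kind for Poisson displacement channels appears in arXiv:2612.16082. The main new step is to combine such estimates across all the probability scales of an arbitrary $\mu$.

## 3 One-Shot Cost of the Permuted Scheme

We study the following procedure.

1. Draw a uniform permutation $\Pi$ of $[N]$, independent samples $\bar U_{\Pi(x)}\sim P_x$, and iid $\operatorname{Exp}(1)$ variables $S^N$. All of these are shared.
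2. Let $w_x(k)=\Pr[\Pi(x)=k\mid\bar U^N]$, and select $K=\arg\min_k S_k/w_X(k)$.
3. Send $K$ using a Huffman code for its distribution given $(\bar U^N,S^N)$. The receiver outputs $Y=\bar U_K$.

The first two steps are those of Rowan et al. (2026). Only the lossless code differs, as they apply a Zipf code to a sorted index. Both parties can build the Huffman code from the matrix $w$ in $O(N^2)$ operations by running the race for every input.

Let $Z$ be the list $\bar U^N$ with entry $K$ deleted. Given $X=x$, the pair $(K,\bar U^N)$ has the law of $(\Pi(x),\bar U^N)$. Hence $K$, $Y$ and $Z$ are conditionally independent, $K$ is uniform, and $Y\sim P_x$. The list $Z$ consists of independent samples from the other $N-1$ modes, in uniformly random order. It follows that $I(X;K\mid\bar U^N)=I(X;Y,Z)$, and we define the *penalty* as

$$\Delta=I(X;K\mid\bar U^N)-I(X;Y)=I(X;Z\mid Y).\tag{2}$$

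For continuous outputs, $I(X;K\mid\bar U^N)$ equals the quantity $I(X;Y\mid\bar U^N)$ used by Rowan et al.

### 3.1 Optimality up to an Additive Constant

Our main result is the following. It is proved in Appendix B.1.

**Theorem 1.** *For every channel with finite input alphabet and every $\mu$, the permuted scheme satisfies*

$$I(X;K\mid\bar U^N)\le I_F+9,\qquad H(K\mid\bar U^N,S^N)\le I_F+13.7.\tag{3}$$

*Consequently,*

$$\mathbb E[\ell(M)]\le\ell^*+15,\qquad \mathbb E[\ell(M)]\le I(X;Y)+\log(I(X;Y)+1)+16.\tag{4}$$

*If $\mu$ is uniform, then $\mathbb E[\ell(M)]\le\ell^*+5.6$.*

The first bound in (4) compares the scheme with the optimum on each individual channel. The second shows that $N$ shuffled samples suffice for a strong functional representation lemma.

### 3.2 Information in the Rejected Samples

Call a channel *singular* if there are a $\sigma$-finite measure $\rho$ and sets $A_x$ with $\rho(A_x)=1$ such that $P_x$ is the restriction of $\rho$ to $A_x$ (compare Sriramu and Wagner, 2024). An output $y$ then says only that $X$ belongs to $B_y=\{x:y\in A_x\}$, and the posterior is $\mu(\cdot\mid B_y)$.

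Every channel is a degraded version of a singular channel whose mutual information is $I_F$. Theorem 1 therefore reduces to the next result, proved in Appendix B.3.

**Theorem 2.** *For every singular channel with finite input alphabet and every $\mu$, we have $I(X;Z\mid Y)<9$.*

For uniform $\mu$, a short entropy argument suffices (Section 4.1). In general, $B_y$ may contain inputs at arbitrarily many probability scales, and we must show that $Z$ does not reveal the scale of $X$.

To do this, we fix a threshold $\tau$ and hide the label of input $x$ with probability $\min\{1,\mu(x)/\tau\}$. The hidden samples admit many perfect matchings with their labels. Differentiating the expected log-count shows that a typical hidden sample could have come from many other inputs. We then integrate over $\tau$. Inputs lighter than $\tau$ serve only as cover for heavier ones, and we hide them only at outputs where $\mu(B_y)$ is well above $\tau$. This makes their total cost over all thresholds finite.

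### 3.3 Avoiding Exact Permanents

The entries of $w$ are ratios of permanents, which are \#P-hard to compute. For large $N$, Rowan et al. (2026) use Sinkhorn iterations and give up exactness. This sacrifice can be avoided, because the shared permutation $\Pi$ is already a perfect sample from the posterior.

We use the algorithm of Jerrum et al. (2004). It estimates the permanent of a nonnegative matrix within a factor $e^{\pm\varepsilon}$, with failure probability $\delta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$. Likelihood evaluations and arithmetic are treated as exact operations.

**Proposition 1.** *There is an exact scheme that selects from the same pool $\bar U^N$ and satisfies (4). It uses $\operatorname{poly}(N)$ arithmetic operations and $\operatorname{poly}(N)$ calls to this algorithm, each with $1/\varepsilon$ and $\log(1/\delta)$ polynomial in $N$.*

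The proof is in Appendix B.5.

## 4 Size of the Rate Penalty

The penalty matters in its own right, since the polar-coded construction of Rowan et al. (2026) pays it once per channel use. Here we also allow their multi-sample scheme. It shuffles $m$ samples from each mode, and given $X=x$ selects position $k$ with probability $1/m$ times the posterior probability that $\bar U_k$ came from mode $x$. We write $\Delta_m$ for its penalty (2). The list $Z$ now contains $m-1$ samples from mode $X$ and $m$ from every other mode.

### 4.1 Uniform Inputs

**Proposition 2.** *For every channel, every $\mu$ and every $m\ge1$,*

$$\Delta_m\le N\max_x\mu(x)\cdot\frac{\log(e\sqrt m)}{m}.\tag{5}$$

*If $\mu$ is uniform and $m=1$, then $\Delta\le\log e$, and also*

$$I(X;K\mid\bar U^N)\le\frac{N\log N}{\log N!}\,I(X;Y)\le2I(X;Y).\tag{6}$$

The proof is in Appendix B.6. Inequality (5) extends the convergence theorem of Rowan et al. from $N=2$ to every $N$. Inequality (6) is a direct consequence of a theorem of Bristiel and Caputo (2021), and is informative for small alphabets.

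Appendix A gives singular channels with uniform input on which both $\Delta$ and $\mathbb E[\ell(M)]-\ell^*$ tend to one bit. Thus none of the additive constants in Theorem 2, in (3), or in the comparisons with $\ell^*$ can be reduced below 1.

### 4.2 Arbitrary Inputs

The penalty is bounded if the channel is singular or the input is uniform. When both assumptions are dropped, it grows logarithmically. The next result is proved in Appendix B.7.

**Theorem 3.** *Every channel and input distribution satisfy*

$$\Delta\le\log(I(X;Y)+1)+10.$$

*Conversely, for all integers $m,d\ge1$, there are a finite-input channel with outputs in $[0,1)$ and an input distribution such that*

$$I(X;Y)=\frac{d+1}{2}\log(16m),\qquad\Delta_m\ge\log d-\frac32.$$

*For $m=1$ and $d\ge4$, this gives $\Delta\ge\log(I(X;Y)+1)-3$.*

Writing $I=I(X;Y)$, the length bound of Rowan et al. evaluates to $I+2\log I+O(1)$ on these channels when $m=1$. One logarithm comes from the penalty and the other from coding the index. Theorem 1 shows that, with the Huffman code, these two logarithms never accumulate.

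## 5 Conclusion

One shuffled sample per input suffices for exact channel simulation within a universal constant of the optimal one-shot cost. The penalty above the mutual information can be as large as $\log(I(X;Y)+1)-O(1)$, but it never exceeds the unavoidable redundancy $\ell^*-I(X;Y)$ by more than 9 bits. When the scheme is applied separately to each symbol of a long block, the penalty is paid repeatedly, and Section 4 quantifies that loss.

We have not determined the sharp constants. The best constant in Theorem 2 lies between 1 and 9, and our general bounds are informative only for large alphabets. Proposition 1 is a complexity result, and we make no claim that its algorithm is practical.

## Appendix A: Random Pair Example

Let $N$ be a power of two and let $X$ be uniform. The channel chooses $X'$ uniformly from $[N]\setminus\{X\}$ and outputs the unordered pair $\{X,X'\}$. An independent uniform real number can be appended if a continuous output is wanted. The channel is singular, with $I(X;Y)=I_F=\log N-1$.

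**Optimal Scheme.** The parties share a uniformly random partition of $[N]$ into pairs, and the sender names the pair containing $X$. This is exact, so $\ell^*=\log N-1$.

**Permuted Scheme.** The sample of mode $x$ is $\{x,\phi(x)\}$, where $\phi$ is a uniformly random map without fixed points. Any consistent relabeling gives this sample to some $\sigma(x)\in\{x,\phi(x)\}$, where $\sigma$ is a permutation. Every point moved by $\sigma$ therefore lies on a cycle of $\phi$. If $X$ is on no cycle, its posterior given $(Y,Z)$ is a point mass. Otherwise the posterior has at most two atoms. Summing over the cycle length gives

$$H(X\mid Y,Z)\le\frac1{N-1}\sum_{k=2}^N\prod_{i=0}^{k-2}\Big(1-\frac i{N-1}\Big)=O(N^{-1/2}).$$

Hence $\Delta\to1$. Since $\log N\ge\mathbb E[\ell(M)]\ge I(X;K\mid\bar U^N)$, we also have $\mathbb E[\ell(M)]-\ell^*\to1$.

## Appendix B: Proofs of the Main Results

### B.1 Proof of Theorem 1

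We use the representation of $I_F$ as a mutual information (Li, 2026). Attach to each sample $y$ of mode $x$ a height drawn uniformly from $(0,p_x(y)]$. The lifted channel is singular, with $\rho=\nu\otimes\mathrm{Leb}$ and $A_x=\{(y,v):0<v\le p_x(y)\}$.

Let $\tilde Y$ and $\tilde Z$ be its selected and rejected samples, and write $B=B_{\tilde Y}$ and $\tilde\Delta=I(X;\tilde Z\mid\tilde Y)$. Then

$$I(X;\tilde Y)=\mathbb E\log\frac1{\mu(B)}=\int\eta(\mu(B_{\tilde y}))\,\rho(d\tilde y)=I_F.$$

Deleting the heights recovers $(Y,Z)$, so $I(X;Y,Z)\le I_F+\tilde\Delta$. Theorem 2 now gives the first bound in (3).

For the second bound we introduce a rank variable. Given $\bar U^N$ and $k$, order the inputs by decreasing $w_x(k)$, breaking ties by index. In this order, assign them consecutive subintervals of $(0,1)$ with lengths $\mu(x)$. Let $\xi$ be a uniform point of the interval assigned to $X$ when $k=K$. The next lemma is a finite analogue of the analysis of PFR in Li (2026), and is proved in Appendix B.2.

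**Lemma 1.** $H(K\mid\bar U^N,S^N)\le\mathbb E\log(1/\xi)$.

The vector $(w_x(K))_x$ depends only on $(Y,Z)$, so the intervals are determined by $(\tilde Y,\tilde Z)$. Fix this pair. If $X$ were drawn from $\mu(\cdot\mid B)$, then $\xi$ would be uniform on a subset of $(0,1)$ of measure $\mu(B)$. For $0<s<1$, the mean of $(\mu(B)/\xi)^s$ would then be at most $1/(1-s)$.

The true conditional law of $X$ has average divergence $\tilde\Delta$ from $\mu(\cdot\mid B)$. The Donsker–Varadhan inequality therefore gives

$$s\,\mathbb E\log\frac{\mu(B)}{\xi}\le\tilde\Delta+\log\frac1{1-s}.$$

Together with Lemma 1, this yields

$$H(K\mid\bar U^N,S^N)\le I_F+\frac1s\Big(\tilde\Delta+\log\frac1{1-s}\Big).$$

With $\tilde\Delta<9$ and $s=9/10$, the last term is below $13.7$. For uniform $\mu$, Proposition 2 gives $\tilde\Delta\le\log e$, and $s=2/3$ makes the last term less than $4.6$. Huffman coding adds at most one bit, and (1) gives the remaining claims. ∎

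### B.2 Proof of Lemma 1

We work in nats and condition on $\bar U^N$ throughout. Let $\bar w_k(r)=w_x(k)$ for $r$ in the interval assigned to $x$. This function is nonincreasing, and it is the joint density of $(K,\xi)$.

Given $X=x$ and $S_k=s$, position $k$ wins with probability $e^{s}e^{-s/w_x(k)}$, interpreted as zero if $w_x(k)=0$. Thus $\Pr[K=k\mid S_k=s]=e^sf_k(s)$, where $f_k(s)=\int_0^1e^{-s/\bar w_k(r)}dr$. By concavity of $\eta$,

$$H(K\mid S^N)=\sum_k\mathbb E\,\eta(\Pr[K=k\mid S^N])\le\sum_k\int_0^\infty e^{-s}\eta(e^sf_k(s))\,ds\le\sum_k\int_0^\infty\eta(f_k(s))\,ds.$$

If $\varphi:(0,1)\to[0,1]$ is a nonincreasing step function and $\Psi(r)=\int_0^r\varphi$, then $\Psi(r)\ge r\varphi(r)$. Hence

$$\eta(\Psi(1))=\int_0^1\varphi\,(-\ln\Psi-1)\,dr\le\int_0^1\Big(\varphi\ln\frac1r+\eta(\varphi)-\varphi\Big)dr.$$

Apply this to $\varphi(r)=e^{-s/\bar w_k(r)}$ and integrate over $s$. Both $\varphi$ and $\eta(\varphi)$ integrate to $\bar w_k(r)$, so

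$$H(K\mid S^N)\le\sum_k\int_0^1\bar w_k(r)\ln\frac1r\,dr=\mathbb E\ln\frac1\xi.\qquad∎$$

### B.3 Proof of Theorem 2

We work in nats. Let $U_x\sim P_x$ be independent, and let $U_{-x}$ be the list of all these samples except $U_x$. For a list $z$ of $N-1$ outputs, let $g_x(z)$ count the bijections $\sigma:[N-1]\to[N]\setminus\{x\}$ with $z_k\in A_{\sigma(k)}$ for all $k$.

Given $X=x$, the list $Z$ has density $g_x/(N-1)!$ with respect to $\rho^{N-1}$. By Bayes' rule,

$$\Delta=\mathbb E\ln\frac{\mu(B_Y)}{G_X(Y,Z)},\qquad G_x(y,z)=\sum_{x'\in B_y}\mu(x')\frac{g_{x'}(z)}{g_x(z)}.\tag{7}$$

The next lemma describes what is gained by hiding a random subset of the labels. It is proved in Appendix B.4.

**Lemma 2.** *Fix numbers $a_x\in[0,1]$ and measurable sets $D_x\subseteq A_x$. Put*

$$\alpha(y)=\sum_{x}a_x\mathbf 1\{y\in D_x\},\qquad b_x(y)=\rho(D_x)\,\alpha(y).$$

*There are bounded functions $e_x(t,y)$, defined for $t\in[0,1]$ and $y\in D_x$, such that*

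$$\sum_{x:\,a_x>0}a_x\int_{D_x}\int_0^1\big[\ln(t\,b_x(y))-e_x(t,y)\big]\,dt\,\rho(dy)\le0,\tag{8}$$

$$e_x(t,y)\le\ln(1+t\,b_x(y)),\tag{9}$$

$$e_x(t,y)\le\mathbb E\ln\Big(1+t\sum_{x'\in B_y\setminus\{x\}}a_{x'}\frac{g_{x'}(U_{-x})}{g_x(U_{-x})}\Big).\tag{10}$$

Set $c=40$. For a threshold $\tau>0$, call $x$ *heavy* if $\mu(x)\ge\tau$, and *light* otherwise. We apply Lemma 2 with

$$a_x=\min\Big\{1,\frac{\mu(x)}\tau\Big\},\qquad D_x=\begin{cases}A_x,&x\text{ heavy},\\ \{y\in A_x:\mu(B_y)\ge c\tau\},&x\text{ light}.\end{cases}$$

Using (9) for the light inputs in (8) gives

$$\sum_{x\text{ heavy}}\int_{A_x}\int_0^1\big[\ln(tb_x)-e_x\big]\,dt\,d\rho\;\le\sum_{x\text{ light}}\frac{\mu(x)}\tau\int_{D_x}\int_0^1\ln\Big(1+\frac1{tb_x}\Big)dt\,d\rho.\tag{11}$$

We will integrate both sides over $\tau\in(0,\infty)$. Let $V$ and $t$ be uniform on $(0,1)$, independent of each other and of $(X,Y,Z)$. For $\mu(B_y)>0$, define

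$$F_y(\tau)=\frac1{\mu(B_y)}\sum_{x\in B_y}\min\{\tau,\mu(x)\},\qquad\beta=F_Y(V\mu(X)).$$

The continuous function $F_y$ is the distribution function of $V\mu(X)$ given $Y=y$. Therefore $\beta$ is uniform on $(0,1)$. Our choice of $a_x$ and $D_x$ also gives

$$\tau\alpha(y)=\mu(B_y)F_y(\tau)\quad\text{whenever }\mu(B_y)\ge c\tau.\tag{12}$$

**Heavy Inputs.** Let $x$ be heavy and $y\in A_x$. Then $b_x(y)=\alpha(y)\ge1$. Using this when $\mu(B_y)<c\tau$, and (12) otherwise, we obtain

$$\tau b_x(y)\ge\mu(B_y)\min\{F_y(\tau),1/c\}.$$

Write $\tau=v\mu(x)$ with $0<v\le1$, and abbreviate $G=G_x(y,U_{-x})$, so that $G\ge\mu(x)$. Since $a_{x'}\le\mu(x')/\tau$, the argument of the logarithm in (10) is at most

$$1+\frac t\tau\big(G-\mu(x)\big)=\frac t\tau\Big(\frac vt\mu(x)+G-\mu(x)\Big)\le\frac t\tau\max\Big\{1,\frac vt\Big\}G.$$

Consequently,

$$\ln(tb_x(y))-e_x(t,y)\ge\mathbb E\ln\frac{\mu(B_y)}G+\ln\min\Big\{F_y(\tau),\frac1c\Big\}-\ln\max\Big\{1,\frac vt\Big\}.$$

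As $d\tau=\mu(x)\,dv$, equation (7) shows that the left side of (11) integrates to at least

$$\Delta+\mathbb E\ln\min\Big\{\beta,\frac1c\Big\}-\mathbb E\ln\max\Big\{1,\frac Vt\Big\}=\Delta-\ln c-\frac1c-\frac12.\tag{13}$$

**Light Inputs.** The right side of (11) integrates to

$$\mathbb E\int_0^\infty\mathbf 1\Big\{\mu(X)<\tau\le\frac{\mu(B_Y)}c\Big\}\ln\Big(1+\frac1{t\,b_X(Y)}\Big)\frac{d\tau}\tau,\tag{14}$$

where $b_X$ depends on $\tau$. Define

$$\gamma=\rho\{y\in A_X:\mu(B_y)\ge\mu(B_Y)\}.$$

Given $X$, this is the upper tail function of $\mu(B_Y)$ evaluated at that same variable. Hence $\Pr[\gamma\le r]\le r$ for all $r>0$.

For $\tau$ in the range of (14), we have $\rho(D_X)\ge\gamma$ and $F_Y(\tau)\ge\beta$. By (12), $b_X(Y)\ge\gamma\beta\mu(B_Y)/\tau$. Extending the integral down to $\tau=0$ shows that (14) is at most

$$\mathbb E\,\Phi\Big(\frac1{ct\gamma\beta}\Big),\qquad\Phi(z)=\int_0^z\frac{\ln(1+u)}u\,du.$$

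The variables $\gamma$ and $\beta$ may be dependent. However, $l\mapsto\Phi(e^l)$ is convex, so

$$\Phi\Big(\frac1{ct\gamma\beta}\Big)\le\frac12\Phi\Big(\frac1{ct\gamma^2}\Big)+\frac12\Phi\Big(\frac1{ct\beta^2}\Big).$$

Since $t$ is independent of $\gamma$ and $\mathbb E[t^{-1/2}]=2$,

$$\mathbb E\,\Phi\Big(\frac1{ct\gamma^2}\Big)=\int_0^\infty\frac{\ln(1+u)}u\Pr\big[\gamma<(ctu)^{-1/2}\big]\,du\le\frac2{\sqrt c}\int_0^\infty\frac{\ln(1+u)}{u^{3/2}}\,du=\frac{4\pi}{\sqrt c}.$$

The same bound holds with $\beta$ in place of $\gamma$. Thus (14) is at most $4\pi/\sqrt c$, and comparison with (13) gives

$$\Delta\le\ln40+\frac1{40}+\frac12+\frac{4\pi}{\sqrt{40}}<6.21<9\ln2.\qquad∎$$

### B.4 Proof of Lemma 2

We write $T+x$ and $T-x$ for adding an element to a set and removing one. For $T\subseteq[N]$ and a list $u$ of $|T|$ outputs, let $\operatorname{pm}(u;T)$ count the bijections $\sigma$ from the positions of $u$ to $T$ with $u_k\in D_{\sigma(k)}$ for all $k$. The count is 1 when $T$ is empty.

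Let $\mathcal E(T)$ be the event that $U_x\in D_x$ for all $x\in T$. On this event, $\operatorname{pm}(U_T;T)\ge1$. For every symmetric function $f\ge0$, averaging over the orderings of the coordinates gives

$$\mathbb E\big[\mathbf 1_{\mathcal E(T)}f(U_T)\big]=\frac1{|T|!}\int f(u)\operatorname{pm}(u;T)\,\rho^{|T|}(du).\tag{15}$$

Let $C_t$ contain each $x$ with probability $ta_x$, independently across inputs and independently of the samples. Define

$$T_t=\{x\in C_t:U_x\in D_x\},\qquad h(t)=\mathbb E\ln\operatorname{pm}(U_{T_t};T_t).$$

The function $h$ is a polynomial with $h(0)=0$.

**A Lower Bound on $h(1)$.** Put $Q=\int\alpha\,d\rho=\sum_xa_x\rho(D_x)$. Given $T_1=T$, the samples $U_T$ have their original law conditioned on $\mathcal E(T)$, an event of probability $\prod_{x\in T}\rho(D_x)$. By (15),

$$\mathbb E\bigg[\frac{\prod_{x\in T}b_x(U_x)}{\operatorname{pm}(U_T;T)}\,\bigg|\,T_1=T\bigg]=\mathbb E\bigg[\mathbf 1_{\mathcal E(T)}\frac{\prod_{x\in T}\alpha(U_x)}{\operatorname{pm}(U_T;T)}\bigg]\le\frac{Q^{|T|}}{|T|!}\le e^Q.$$

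Jensen's inequality and $\int_0^1\ln t\,dt=-1$ now give

$$h(1)\ge\mathbb E\sum_{x\in T_1}\ln b_x(U_x)-Q=\sum_{x:\,a_x>0}a_x\int_{D_x}\int_0^1\ln(tb_x)\,dt\,d\rho.\tag{16}$$

**The Derivative of $h$.** Fix $x$ and let $T=T_t\setminus\{x\}$. For $x'\ne x$, define

$$\Lambda_{xx'}=\frac{\operatorname{pm}(U_T;T+x-x')}{\operatorname{pm}(U_T;T)}\quad\text{if }x'\in T,$$

and $\Lambda_{xx'}=0$ otherwise. These variables are independent of $U_x$.

Adding $x$ to $C_t$ changes the count only if $U_x\in D_x$. If $U_x=y\in D_x$, we sort the matchings by the label assigned to $y$. This shows that the count is multiplied by $1+\sum_{x'\ne x:\,y\in D_{x'}}\Lambda_{xx'}$. Differentiating the product law of $C_t$ therefore gives

$$h'(t)=\sum_xa_x\int_{D_x}e_x(t,y)\,\rho(dy),\qquad e_x(t,y)=\mathbb E\ln\Big(1+\sum_{x'\ne x:\,y\in D_{x'}}\Lambda_{xx'}\Big).$$

We have $0\le e_x\le\ln N!$. Integrating over $t$ and comparing with (16) proves (8).

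**Upper Bounds on $e_x$.** We claim that for every symmetric function $f\ge0$ of $N-1$ outputs,

$$\mathbb E\big[\Lambda_{xx'}f(U_{-x})\big]\le t\,a_{x'}\,\mathbb E\big[\mathbf 1\{U_x\in D_x\}f(U_{-x'})\big].\tag{17}$$

For $R\subseteq[N]\setminus\{x,x'\}$, let $\mathcal F(R)$ be the event that $R+x'\subseteq C_t$ and that no input outside $R+x+x'$ belongs to $T_t$. Then

$$\{T=R+x'\}=\mathcal F(R)\cap\mathcal E(R+x').$$

Condition on $C_t$ and on the samples indexed outside $R+x+x'$, which together determine $\mathcal F(R)$. Apply (15) to the set $R+x'$. The factor $\operatorname{pm}(u;R+x')$ cancels the denominator of $\Lambda_{xx'}$ wherever it is positive, leaving $\operatorname{pm}(u;R+x)$. Extending the integral to all $u$ and applying (15) to $R+x$ gives

$$\mathbb E\big[\mathbf 1\{T=R+x'\}\Lambda_{xx'}f(U_{-x})\big]\le\mathbb E\big[\mathbf 1_{\mathcal F(R)\cap\mathcal E(R+x)}f(U_{-x'})\big].$$

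As $R$ varies, the events on the right partition $\{x'\in C_t,\ U_x\in D_x\}$. Summing over $R$ proves (17).

Taking $f=1$ gives $\mathbb E\Lambda_{xx'}\le ta_{x'}\rho(D_x)$, and (9) follows from Jensen's inequality.

Finally, let $\mathcal G$ be the $\sigma$-field generated by the symmetric functions of $U_{-x}$. Since $g_x(U_{-x})>0$ almost surely, conditional expectations given $\mathcal G$ can be tested against symmetric $f\ge0$ that vanish where $g_x=0$. For such $f$,

$$\mathbb Ef(U_{-x'})=\frac1{(N-1)!}\int fg_{x'}\,d\rho^{N-1}=\mathbb E\Big[f(U_{-x})\frac{g_{x'}(U_{-x})}{g_x(U_{-x})}\Big].$$

Thus (17) implies $\mathbb E[\Lambda_{xx'}\mid\mathcal G]\le ta_{x'}\,g_{x'}(U_{-x})/g_x(U_{-x})$. The conditional Jensen inequality and $D_{x'}\subseteq A_{x'}$ give (10). ∎

### B.5 Proof of Proposition 1

Let $L_{kx}=p_x(\bar U_k)$. The posterior of $\Pi$ is $\theta(\sigma)\propto\prod_xL_{\sigma(x),x}$. Put $\varepsilon=1/(200N)$. All the additional randomness below is shared.

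We run the approximation algorithm with a single independent seed $\omega$ on whichever square submatrices of $L$ are needed. We ask for accuracy $e^{\pm\varepsilon/(4N)}$ and failure probability $\varepsilon4^{-N}$. By a union bound, with probability at least $1-\varepsilon$ the seed is *good*, meaning that the estimates for all square submatrices are accurate.

Choose $\sigma(1),\dots,\sigma(N)$ in turn. At step $x$, give each unused position $k$ a probability proportional to $L_{kx}$ times the estimated permanent of the remaining submatrix. If all these weights vanish, choose uniformly. This defines a law $\theta'$ that depends only on $(\bar U^N,\omega)$ and can be sampled and evaluated with $O(N^2)$ calls. For a good seed,

$$e^{-\varepsilon/2}\theta\le\theta'\le e^{\varepsilon/2}\theta.$$

Let $n=\lceil N/\varepsilon^2\rceil$. Generate each of $\Pi_1,\dots,\Pi_n$ by its own independent Metropolis–Hastings step from $\Pi$. The step proposes $\sigma\sim\theta'$ and accepts with probability

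$$\min\Big\{1,\frac{\theta(\sigma)\theta'(\Pi)}{\theta(\Pi)\theta'(\sigma)}\Big\},$$

in which the normalizing constant of $\theta$ cancels. Set $\hat w_x(k)=n^{-1}\sum_i\mathbf 1\{\Pi_i(x)=k\}$, and select $\hat K=\arg\min_kS_k/\hat w_X(k)$.

**Exactness.** Given $(\bar U^N,\omega)$, the permutation $\Pi$ has law $\theta$, and the step preserves $\theta$ for every seed. Hence $\mathbb E[\hat w\mid\bar U^N]=w$. It follows that $(X,\hat K,\bar U^N)$ has the same law as $(X,K,\bar U^N)$.

**Cost.** For a good seed, the step reaches each $\sigma$ with probability at least $e^{-\varepsilon/2}\theta(\sigma)$. Its law is therefore within $\varepsilon/2$ of $\theta$ in total variation. The $\Pi_i$ are iid given $(\bar U^N,\omega,\Pi)$, so

$$\mathbb E\,\mathrm{TV}(\hat w_x,w_x)\le\varepsilon+\frac\varepsilon2+\frac12\sqrt{N/n}\le2\varepsilon.$$

Two exponential races with the same $S^N$ have different winners with probability at most twice the total variation distance between their weight vectors (see Daliri et al., 2025). Thus $\Pr[\hat K\ne K]\le4\varepsilon$, and Fano's inequality gives $H(\hat K\mid K)<0.1$. With $W$ denoting all the shared randomness, (3) yields $H(\hat K\mid W)\le I_F+13.8$. Huffman coding and (1) give (4). ∎

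### B.6 Proof of Proposition 2

First let $\mu$ be uniform. Put $n=Nm$, and let $J_k$ be the mode that generated $\bar U_k$. The triple $(X,K,\bar U^n)$ has the law of $(J_{K'},K',\bar U^n)$, where $K'$ is uniform and independent of $(J^n,\bar U^n)$. The channel from $J^n$ to $\bar U^n$ is memoryless, so $I(J^n;\bar U^n)\le nI(X;Y)$. Therefore

$$H(X\mid K,\bar U^n)=\frac1n\sum_kH(J_k\mid\bar U^n)\ge\frac1nH(J^n\mid\bar U^n)\ge\frac1n\log\frac{n!}{(m!)^N}-I(X;Y).$$

The bounds $n!\ge(n/e)^n$ and $m!\le e\sqrt m\,(m/e)^m$ give

$$\Delta_m\le\log N-\frac1n\log\frac{n!}{(m!)^N}\le\frac{\log(e\sqrt m)}m.$$

For general $\mu$, let $Q_{Z|Y}$ be the conditional law of $Z$ given $Y$ under the uniform input. Then

$$\Delta_m\le\sum_x\mu(x)\int D_{\mathrm{KL}}\big(P_{Z|X=x}\,\big\|\,Q_{Z|Y=y}\big)\,P_x(dy),$$

with equality when $\mu$ is uniform. The integrals are nonnegative and do not depend on $\mu$, so (5) follows.

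Bristiel and Caputo (2021) prove that every law $\theta$ on the permutations of $[N]$, with coordinate marginals $\theta_k$, satisfies

$$\sum_kD_{\mathrm{KL}}(\theta_k\|\mathrm{Unif})\le\frac{N\log N}{\log N!}\,D_{\mathrm{KL}}(\theta\|\mathrm{Unif}).$$

For $m=1$ and uniform $\mu$, apply this to the law of $J^N$ given $\bar U^N$ and take expectations. The left side becomes $N\,I(X;K\mid\bar U^N)$. The divergence on the right becomes $I(J^N;\bar U^N)\le N\,I(X;Y)$. Since $N!\ge N^{N/2}$, this proves (6). ∎

### B.7 Proof of Theorem 3

The upper bound follows from (1) and (3).

For the lower bound, let $q=16m$. The inputs are the $q$-adic subintervals of $[0,1)$ of depths $1,\dots,d$. An interval of depth $j$ has probability $q^{-j}/d$, and $Y$ is uniform on the interval $X$. Let $J$ be the depth of $X$. Then $Y$ is uniform on $[0,1)$ and independent of $J$, so

$$I(X;Y)=\mathbb E[J]\log q=\frac{d+1}2\log q,\qquad H(X\mid Y)=\log d.$$

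We show that $Z$ nearly determines $J$. Let $x_1\supset\dots\supset x_d$ be the inputs containing $Y$, so that $X=x_J$. Call depth $j$ *short* if the number of points of $Z$ in $x_j$ is less than $m$ times the number of inputs contained in $x_j$, counting $x_j$ itself. This property is determined by $(Y,Z)$.

If $j>J$, every input contained in $x_j$ contributes all $m$ of its samples, so $j$ is not short. If $j\le J$, exactly one of those samples is missing. In that case $j$ is short precisely when no sample of $x_1,\dots,x_{j-1}$ falls in $x_j$. In particular, depth 1 is always short. Let $\hat J\le J$ be the largest short depth.

Condition on $X$. For a sample $u$ of $x_i$ with $i<J$, let $\kappa(u)$ count the depths $j\in\{i+1,\dots,J\}$ with $u\in x_j$. These counts are independent and satisfy $\Pr[\kappa(u)\ge k]\le q^{-k}$. Thus

$$\mathbb E\,8^{\kappa(u)}\le\sum_{k\ge0}(8/q)^k=\Big(1-\frac1{2m}\Big)^{-1}\le2^{1/m}.$$

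Suppose $J-\hat J=r\ge1$. No sample from a depth less than $J-r$ lies in $x_{J-r}$, while each of $x_{J-r+1},\dots,x_J$ contains a sample of a strictly larger interval. Hence the $mr$ samples of $x_{J-r},\dots,x_{J-1}$ have $\sum\kappa(u)\ge r$. Markov's inequality gives

$$\Pr[J-\hat J=r]\le8^{-r}2^r=4^{-r},\qquad\mathbb E[J-\hat J]\le\sum_{r\ge1}r4^{-r}=\frac49.$$

Encoding $J-\hat J$ in unary shows that

$$H(X\mid Y,Z)\le H(J-\hat J)\le1+\frac49<\frac32.$$

Therefore $\Delta_m=H(X\mid Y)-H(X\mid Y,Z)\ge\log d-3/2$. When $m=1$ and $d\ge4$, we have $I(X;Y)+1=2d+3\le2^{3/2}d$, which gives the last claim. ∎
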